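# The Limits of BFGS for Nonconvex, Nonsmooth Optimization with Step Sizes Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid algorithm of Curtis and Que trusts the BFGS method for as long as its step sizes stay above a threshold $\underline\alpha$ and a curvature test holds. We determine what such a threshold guarantees. Suppose that undamped BFGS, with weak Wolfe steps of size at least $\underline\alpha$ and curvature constant $\overline\eta$, converges on a locally Lipschitz function. Then the subdifferential at the limit contains a vector $g$ together with $(1+\sqrt{\underline\alpha(1-\overline\eta)})\,g$. If $\underline\alpha<1-\overline\eta$, this condition is exact up to the case of equality: every compact convex set that excludes the origin and satisfies it with a larger factor occurs, after one variable is added, for a convex objective. For definable objectives, the limit of a convergent run is critical on its stratum unless the step size is infinitely often at most a multiple of the squared distance to the limit. Two examples show that the convergence theorem stated in the report of Curtis and Que is false.

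**Keywords** nonsmooth optimization, nonconvex optimization, quasi-Newton methods, line search methods, stationarity certificates, definable functions

**Mathematics Subject Classification** 49J52 · 65K05 · 90C26 · 90C53

## 1 Introduction

We study the points to which the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method can converge on a locally Lipschitz function $f$ when its line search never returns a small step size.

The question comes from the BFGS-GS algorithm of Curtis and Que [7]. That algorithm runs a damped BFGS method, and calls on gradient sampling (GS) [3] only when the step size falls below $\underline\alpha$ or a model curvature test fails. It measures stationarity by $g_k^TW_kg_k$, where $g_k$ is the gradient and $W_k$ is the inverse Hessian approximation. This quantity can be small because $W_k$ has collapsed. It is therefore natural to ask what is true of the limit when the safeguard is never triggered.

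The answer depends on a single number. For a nonempty compact convex set $K$, define its *radial ratio*
$$\operatorname{rad}K:=\sup\{R\ge1:\ \text{there is } g\in K \text{ with } Rg\in K\}.$$
A point $x$ is stationary exactly when $\operatorname{rad}\partial f(x)=\infty$. We prove that the limit $\bar x$ of a convergent undamped run with Wolfe steps of size at least $\underline\alpha$ satisfies
$$\operatorname{rad}\partial f(\bar x)\ \ge\ 1+\sqrt{\underline\alpha(1-\overline\eta)}. \tag{1.1}$$
We also prove a converse. Suppose that $\underline\alpha<1-\overline\eta<\overline\alpha$, and that $K\not\ni0$ has radial ratio above this bound. Then $K\times\{0\}$ is the subdifferential at the limit of a run on a convex function with all step sizes in $[\underline\alpha,\overline\alpha]$.

The good practical behavior of BFGS on nonsmooth problems was documented by Lewis and Overton [11], and Guo and Lewis [10] proved convergence for certain convex functions. Gebken [9] proved stationarity of the limit near a nondegenerate minimizer of a piecewise smooth function. He assumes convergence of the iterates and a prescribed asymptotic behavior of the eigenvalues of $W_k$. His intermediate conclusion, linear dependence of the active gradients, is of a type that goes back to Shor's work on the $r$-algorithm [15].

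The closest work is that of Xie [16]. Without conditions on the step sizes, he proves convergence for convex functions whose kinks are conical or polyhedral about a minimizer. For a class of convex functions in the plane, he shows that some cluster point $x$ has $0\in\operatorname{aff}\partial f(x)$, which is equivalent to $\operatorname{rad}\partial f(x)>1$. He also constructs self-similar runs that converge to nonstationary points of convex functions, and reports an earlier nonconvex counterexample of Lai. Our positive results use a device that is central in [16], namely, evaluating the Hessian approximation on a test vector, which is a directional form of Powell's trace argument [14]. What is new here is the bound (1.1), its converse, and the following consequences of the method. They hold in every dimension and without convexity, at the price of a condition on the step sizes.

For definable $f$, which includes semialgebraic $f$, the fixed threshold can be weakened considerably. If an undamped run converges to $\bar x$, then $\bar x$ is critical on its stratum unless, infinitely often, the step size is at most a multiple of the squared distance to $\bar x$. A convergent run that avoids such steps and starts at a sufficiently low level must therefore reach a global minimizer. No nondegeneracy or eigenvalue hypothesis is needed. At a sharp, semismooth global minimizer, a fixed threshold gives local convergence without assuming that the iterates converge.

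Finally, we show that BFGS-GS itself can converge to a nonstationary point, contrary to [7, Theorem 3.1]. With the parameters of its implementation, this happens for $\cos x$ and for a maximum of two convex quadratics in the plane. All references to [7] are to the revised technical report; we have not compared it with the journal version.

In §2, we describe the iteration and prove two properties of the update. The bound (1.1) and its converse are proved in §3. Definable functions and sharp minimizers are the subject of §4, and the two examples are given in §5.

### Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{conv}$, $\operatorname{aff}$ and $\operatorname{cl}$ for the convex hull, affine hull and closure. The infimum of the distances between points of $K$ and $K'$ is $\operatorname{dist}(K,K')$. Tuples denote column vectors. The Clarke subdifferential [4] is $\partial f$, and $x$ is *stationary* if $0\in\partial f(x)$. The map $\partial f$ is upper semicontinuous with compact convex values, and contains the gradient wherever $f$ is differentiable. *Definable* means definable in an o-minimal structure on the real field [8].

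## 2 Algorithm Description

We make the following assumption throughout.

**Assumption 2.1** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz.*

The parameters are the line search constants $0<\underline\eta<\overline\eta<1$, the step size thresholds $0<\underline\alpha\le\overline\alpha$, and the damping threshold $\mu\in[0,1)$. From these we define
$$\rho:=\underline\alpha(1-\overline\eta),\qquad R_\mu:=1+\left(\frac1{\sqrt\rho}+\frac{\mu+\sqrt{2\mu-\mu^2}}{(1-\mu)\,\underline\alpha}\right)^{-1}.$$
In particular, $R_0=1+\sqrt\rho$.

### 2.1 BFGS runs

A *run* is an infinite sequence of points $x_k$, at which $f$ has gradients $g_k\neq0$, together with step sizes $\alpha_k>0$ and matrices $W_k=B_k^{-1}\succ0$, related as follows. With
$$d_k:=-W_kg_k,\qquad q_k:=g_k^TW_kg_k,\qquad s_k:=\alpha_kd_k,\qquad t_k:=g_{k+1}-g_k,$$
we have $x_{k+1}=x_k+s_k$ and the weak Wolfe conditions
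$$f(x_k)-f(x_{k+1})\ge\underline\eta\,\alpha_kq_k,\qquad c_k:=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}\le\overline\eta. \tag{2.1}$$
The second condition gives
$$s_k^Tt_k=(1-c_k)\alpha_kq_k\ge(1-\overline\eta)\alpha_kq_k>0. \tag{2.2}$$

The update is damped as in [7]. Set $r_k:=\delta_ks_k+(1-\delta_k)W_kt_k$, where $\delta_k:=1$ if $s_k^Tt_k\ge\mu\, t_k^TW_kt_k$, and otherwise
$$\delta_k:=\frac{(1-\mu)\,t_k^TW_kt_k}{t_k^TW_kt_k-s_k^Tt_k},\qquad\text{so that}\qquad r_k^Tt_k=\mu\, t_k^TW_kt_k.$$
Then
$$B_{k+1}=B_k-\frac{B_kr_kr_k^TB_k}{r_k^TB_kr_k}+\frac{t_kt_k^T}{r_k^Tt_k}. \tag{2.3}$$
The run is *undamped* if $\mu=0$. In that case (2.3) is the standard update [13], and
$$B_{k+1}=B_k-\frac{g_kg_k^T}{q_k}+\frac{t_kt_k^T}{s_k^Tt_k},\qquad \det B_{k+1}=\frac{1-c_k}{\alpha_k}\det B_k. \tag{2.4}$$

We use three elementary facts. First, if $\{f(x_k)\}$ is bounded below, then $\sum\alpha_kq_k<\infty$ by (2.1). Second, the Cauchy–Schwarz inequality gives
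$$(g_k^Tv)^2\le q_k\,v^TB_kv\quad\text{for all } v\in\mathbb R^n. \tag{2.5}$$
Third, for an invertible matrix $A$ and a scalar $\Lambda>0$, the formulas for the step and the update are preserved by the substitution
$$g\mapsto\Lambda A^{-T}g,\qquad B\mapsto\Lambda A^{-T}BA^{-1},\qquad s\mapsto As,\qquad q\mapsto\Lambda q, \tag{2.6}$$
which leaves $\alpha_k$, $c_k$ and $\delta_k$ unchanged.

### 2.2 The switch to gradient sampling

BFGS-GS starts without sample points. It remains without them, and applies (2.3), as long as
$$\alpha_k\ge\underline\alpha\qquad\text{and}\qquad q_k\ge\xi^2\|d_k\|^2, \tag{2.7}$$
where $\xi>0$ is a parameter. In this regime it reduces its sampling radius $\epsilon_k$ whenever $\sqrt{q_k}$ is at most a fixed multiple of $\epsilon_k$. Its implementation stops when $\epsilon_k$ and $\sqrt{q_k}$ are both small. Its line search seeks (2.1), but drops the curvature condition after a fixed number of trials. If (2.1) and (2.7) always hold and no iterate has to be perturbed, then BFGS-GS generates a run in our sense.

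### 2.3 Properties of the update

Our first lemma gives a condition under which the update does not increase the model curvature along a fixed vector.

**Lemma 2.2** *If $\alpha_k\ge\underline\alpha$ and $|t_k^Tv|\le(R_\mu-1)|g_k^Tv|$, then $v^TB_{k+1}v\le v^TB_kv$.*

*Proof* We drop the subscript $k$. By (2.2), we have $\delta\in[1-\mu,1]$ and $r^Tt\ge s^Tt\ge\rho q$. Moreover, $Br=-\delta\alpha(g-\omega t)$ with $\omega:=(1-\delta)/(\delta\alpha)$, and
$$r^TBr=\delta^2\alpha^2q+(1-\delta)(r^Tt+\delta s^Tt).$$
Hence
$$\chi^2:=\frac{r^TBr}{\delta^2\alpha^2\,r^Tt}\le\frac1\rho+\frac{1-\delta^2}{\delta^2\alpha^2},\qquad\text{so}\qquad \chi+\omega\le\frac1{\sqrt\rho}+\frac{\sqrt{1-\delta^2}+1-\delta}{\delta\alpha}\le\frac1{R_\mu-1}.$$
The hypothesis now gives $\chi|t^Tv|\le|(g-\omega t)^Tv|$. By (2.3),
$$v^TB_{k+1}v-v^TB_kv=\frac{\delta^2\alpha^2}{r^TBr}\Big(\chi^2(t^Tv)^2-((g-\omega t)^Tv)^2\Big)\le0.\qquad\square$$

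The next lemma shows that small values of $q_k$ occur whether or not a run succeeds. It is a weak form of [16, Theorem 2]. We include a short proof since that theorem is stated for convex functions.

**Lemma 2.3** *Every undamped run with bounded iterates has $\liminf q_k=0$.*

*Proof* Suppose that $\{q_k\}$ is bounded away from zero. Since $\sum\alpha_kq_k<\infty$, we have $\alpha_k\to0$. For any $\zeta>0$, (2.4) gives
$$\det(B_{k+1}+\zeta I)\le\det(B_k+\zeta I)\left(1+\frac{\|t_k\|^2}{\zeta\,s_k^Tt_k}\right).$$
Dividing by $\det B_{k+1}$ and using (2.2) and (2.4), we obtain
$$\frac{\det(I+\zeta W_{k+1})}{\det(I+\zeta W_k)}\le\frac{\alpha_k}{1-\overline\eta}+\frac{\|t_k\|^2}{\zeta(1-\overline\eta)^2q_k}.$$
Since $\{t_k\}$ is bounded, we can fix $\zeta$ so that the right-hand side is at most $1/2$ for all large $k$. This contradicts $\det(I+\zeta W_k)\ge1$. $\square$

## 3 Analysis of the Limits

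In this section, we prove the following two theorems.

**Theorem 3.1** *If a run converges to $\bar x$ and $\alpha_k\ge\underline\alpha$ for all large $k$, then there is $g\in\partial f(\bar x)$ with $R_\mu g\in\partial f(\bar x)$. In particular, $\operatorname{rad}\partial f(\bar x)\ge R_\mu$ and $0\in\operatorname{aff}\partial f(\bar x)$.*

**Theorem 3.2** *Suppose that $\underline\alpha<1-\overline\eta<\overline\alpha$. Let $K\subset\mathbb R^m$ be compact and convex, with $0\notin K$ and $\operatorname{rad}K>R_0$. Then there are a convex function $f:\mathbb R^{m+1}\to\mathbb R$ with bounded sublevel sets and an undamped run on $f$ such that*
$$\alpha_k\in[\underline\alpha,\overline\alpha]\ \text{ for all }k,\qquad \|d_k\|^2/q_k\to0,\qquad x_k\to0,\qquad\partial f(0)=K\times\{0\}.$$

The values $(\underline\alpha,\overline\eta,\overline\alpha)=(10^{-4},0.9,1)$ used in [7] satisfy the hypothesis of Theorem 3.2. For any $\xi$, the run passes both tests in (2.7) once finitely many iterations are discarded. Its step sizes satisfy (2.1), but we do not claim that a particular line search procedure selects them.

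### 3.1 Necessity

We begin with a bound that holds for any finite stretch of iterations.

**Lemma 3.3** *Suppose that $\alpha_k\ge\underline\alpha$ for $j\le k<l$, and let $K:=\operatorname{conv}\{g_j,\dots,g_l\}$. Then*
$$\operatorname{dist}(K,R_\mu K)\le(R_\mu-1)\sqrt{\|B_j\|\,q_l}.$$

*Proof* We may assume that the distance, call it $D$, is positive. By separation, there is a unit vector $v$ such that the minimum $m_-$ and maximum $m_+$ of $g^Tv$ over $g\in K$ satisfy $R_\mu m_--m_+\ge D$. Hence $(R_\mu-1)m_-\ge D>0$, and for $j\le k<l$,
$$|t_k^Tv|\le m_+-m_-\le(R_\mu-1)m_-\le(R_\mu-1)g_k^Tv.$$
Lemma 2.2 gives $v^TB_lv\le\|B_j\|$, and then (2.5) gives $m_-^2\le q_l\|B_j\|$. $\square$

*Proof (Theorem 3.1)* Since $\sum\alpha_kq_k<\infty$, we have $q_k\to0$. Let $K_j:=\operatorname{cl}\operatorname{conv}\{g_k:k\ge j\}$, which is compact. Letting $l\to\infty$ in Lemma 3.3 shows that $K_j\cap R_\mu K_j\ne\emptyset$ for all large $j$. These compact sets are nested, so there is a vector $g$ such that $g$ and $R_\mu g$ lie in every $K_j$. Upper semicontinuity of $\partial f$ and convexity of $\partial f(\bar x)$ give $\bigcap_jK_j\subseteq\partial f(\bar x)$. Finally, $0$ is an affine combination of $g$ and $R_\mu g$. $\square$

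### 3.2 Sufficiency

We first realize a segment in the plane. The run repeats a cycle consisting of one very short step and several long ones. On the short step, the first component of the gradient jumps from $1$ to $R$, which multiplies the corresponding entry of $B_k$ by nearly $(R-1)^2/\rho$. The long steps return that component to $1$ while leaving the entry almost unchanged. The entry therefore grows geometrically when $R>1+\sqrt\rho$.

**Lemma 3.4** *Suppose that $\underline\alpha<1-\overline\eta<\overline\alpha$ and $R>R_0$. There is a convex function $\varphi:\mathbb R^2\to\mathbb R$ with $\varphi(0)=0$ and $\partial\varphi(0)=[1,R]\times\{0\}$, and an undamped run $x_k=(z_k,u_k)\to0$ on $\varphi$, such that $W_k\to0$ and, for all $k$,*
$$\alpha_k\in[\underline\alpha,\overline\alpha],\qquad z_k<0<\varphi(x_k),\qquad \varphi\text{ is affine near }x_k.$$

*Proof* Put $c:=\overline\eta$ and
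$$\Lambda_0:=\frac{\rho}{(R-1)^2}<1,\qquad\sigma_0:=\frac{R-c}{R-1}>1,\qquad h:=(\sigma_0,1),\qquad\bar t:=(R-1)(1,-\sigma_0).$$
Note that $\bar t^Th=0$. Fix $\nu_0\in(\Lambda_0,\sqrt{\Lambda_0})$. Since $\underline\alpha<1-c<\overline\alpha$, there are an integer $N\ge2$ and $\hat\alpha\in[\underline\alpha,\overline\alpha]$ with
$$\underline\alpha\left(\frac{\hat\alpha}{1-c}\right)^{N-1}=\nu_0^2. \tag{3.1}$$
Set $\alpha_0:=\underline\alpha$ and $\alpha_1=\dots=\alpha_{N-1}:=\hat\alpha$. We construct the gradients, steps and matrices first, in terms of a small parameter $\tau>0$, and the function afterwards. Below, "smooth" means extending smoothly to $\tau=0$.

*Step 1: One cycle.* Let
$$B_0:=\operatorname{diag}(1/\tau,1),\qquad g_0:=(1,\tau),\qquad g_1:=(R,\ c(1+\tau)-R).$$
Then $s_0=-\underline\alpha\tau(1,1)$, $q_0=\tau(1+\tau)$, $c_0=c$, and $t_0=\bar t-(0,(1-c)\tau)$. By (2.4),
$$B_1=\frac1{1+\tau}\left(\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+\frac{t_0t_0^T}{\rho\tau}\right).$$
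Thus the following holds for $k=1$:
$$B_k=\frac{\bar t\,\bar t^T}{\rho\tau}+C_k,\quad C_k\text{ and }g_k\text{ are smooth},\quad\text{and at }\tau=0,\ \ h^TC_kh>0\text{ and }g_k^Th>0. \tag{3.2}$$
Indeed, at $\tau=0$ we have $h^TC_1h=(\sigma_0-1)^2$ and $g_1^Th=g_0^Th=\sigma_0$.

Suppose that (3.2) holds for some $k\le N-1$. By the adjugate formula, $W_k$ is smooth and equals $hh^T/(h^TC_kh)$ at $\tau=0$. Hence $s_k$ and $q_k$ are smooth. At $\tau=0$, the step $s_k$ is a negative multiple of $h$, and $q_k=(g_k^Th)^2/(h^TC_kh)>0$.

If $k\le N-2$, let $g_{k+1}$ be the unique vector with first component $R$ for which $c_k=c$. Then $g_{k+1}$ and $C_{k+1}$ are smooth, and at $\tau=0$,
$$g_{k+1}^Th=c\,g_k^Th>0,\qquad h^TC_{k+1}h=\frac{(t_k^Th)^2}{s_k^Tt_k}>0.$$
Therefore (3.2) holds for $1\le k\le N-1$.

Finally, let $g_N:=(1,w)$, with $w$ near $-\sigma_0$. At $(\tau,w)=(0,-\sigma_0)$ we have $g_N^Th=0$, and hence $c_{N-1}=0$. Near that point, $c_{N-1}<c$ and $B_N-\bar t\,\bar t^T/(\rho\tau)$ is smooth in $(\tau,w)$.

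*Step 2: Closing the cycle.* Define
$$\Lambda:=\frac1{\tau(B_N)_{11}},\qquad\sigma:=-\frac{(B_N)_{12}}{(B_N)_{11}},\qquad\nu:=\left(\prod_{k<N}\frac{\alpha_k}{1-c_k}\right)^{1/2},\qquad A:=\begin{bmatrix}\Lambda&\sigma\nu\\0&\nu\end{bmatrix}.$$
These are smooth in $(\tau,w)$. At $\tau=0$ we have $\Lambda=\Lambda_0$ and $\sigma=\sigma_0$ for every $w$. At $(0,-\sigma_0)$ we also have $\nu=\nu_0$, by (3.1).

By (2.4), $\nu^2=\det B_0/\det B_N$, and direct multiplication gives $A^TB_NA=\Lambda B_0$. The further relation $A^Tg_N=\Lambda g_0$ is equivalent to
$$w+\sigma-\tau\Lambda/\nu=0.$$
At $\tau=0$, the left-hand side is $w+\sigma_0$. The implicit function theorem therefore provides a smooth solution $w(\tau)$ with $w(0)=-\sigma_0$, which we use from now on.

Thus $(g_N,B_N)$ is the image of $(g_0,B_0)$ under (2.6), and all the sequences extend by
$$\alpha_{k+N}=\alpha_k,\quad g_{k+N}=\Lambda A^{-T}g_k,\quad s_{k+N}=As_k,\quad q_{k+N}=\Lambda q_k,\quad W_{k+N}=AW_kA^T/\Lambda.$$
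For small $\tau$, the eigenvalues of $A$ satisfy $\Lambda<\nu<\sqrt\Lambda<1$, so $W_k\to0$. Fix $\theta\in(c,1)$ and define
$$x_k:=-\sum_{j\ge k}s_j,\qquad\varphi_k:=\theta\sum_{j\ge k}\alpha_jq_j>0,\qquad L_k(x):=\varphi_k+g_k^T(x-x_k).$$
Every step has a negative second component. Hence the second component $u_k$ of $x_k$ decreases strictly to zero.

*Step 3: Convexity within one cycle.* We claim that, for small $\tau>0$,
$$L_i(x_k)<\varphi_k\quad\text{for all distinct } i,k\in\{0,\dots,N+1\}. \tag{3.3}$$
For the pair $\{0,1\}$, we have
$$\varphi_1-L_0(x_1)=(1-\theta)\alpha_0q_0>0,\qquad\varphi_0-L_1(x_0)=(\theta-c)\alpha_0q_0>0.$$
Shifting both indices by $N$ multiplies $\varphi_k-L_i(x_k)$ by $\Lambda$, which settles the pair $\{N,N+1\}$.

For the other pairs, it suffices by continuity to consider $\tau=0$. There $x_0=x_1$ and $x_N=x_{N+1}$, while $x_1,\dots,x_N$ are distinct points that proceed along a line in the direction $-h$. Since $A^{-1}h=(0,1/\nu_0)$, we have
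$$(g_{N+1}-g_N)^Th=\Lambda_0\bar t^TA^{-1}h<0.$$
The slopes of the functions $L_i$ along $h$ therefore satisfy
$$g_0^Th=g_1^Th>g_2^Th>\dots>g_N^Th=0>g_{N+1}^Th.$$
For $1\le k\le N-1$, the secant slope of the values $\varphi_{k+1},\varphi_k$ is $\theta g_k^Th$, which lies strictly between $g_{k+1}^Th$ and $g_k^Th$. Hence the piecewise linear interpolant of these values is convex, and each $L_i$ lies strictly below it except at $x_i$. This proves (3.3).

*Step 4: Convexity for the whole run.* Divide the indices into two classes, according to whether the first component of $g_i$ is $1$ or $R$. The first class consists of the multiples of $N$. Let $i^+$ be the successor of $i$ in its class.

The affine function $L_i-L_{i^+}$ depends only on the second coordinate $u$. By (3.3) and its shifts by multiples of $N$, it is positive at $u_i$ and negative at $u_{i^+}$. Consequently,
$$L_i>L_{i^+}\ \text{ where }u\ge u_i,\qquad L_i<L_{i^+}\ \text{ where }u\le u_{i^+}. \tag{3.4}$$
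Fix $k$. By (3.4), in each class the values $L_i(x_k)$ increase up to the last index $i\le k$ and decrease from the first index $i\ge k$. The neighbors of $k$ in both classes are covered by (3.3) and its shifts. Hence $\sup_{i\ne k}L_i(x_k)<\varphi_k$.

The map $\Lambda A^{-T}$ sends $(\gamma,w)$ to $(\gamma,-\sigma\gamma+\Lambda w/\nu)$. Since $\Lambda<\nu$, the gradients in the two classes converge to $a$ and $Ra$, where
$$a:=(1,-\kappa),\qquad\kappa:=\frac{\sigma\nu}{\nu-\Lambda}.$$
In particular, they are bounded. Thus $\varphi:=\sup_iL_i$ is finite and convex, and it agrees with $L_k$ near $x_k$. Since $\theta>\underline\eta$ and $c_k\le\overline\eta$, the sequence is a run on $\varphi$.

*Step 5: The limit.* By (3.4), the values $L_i(0)$ increase strictly along each class, and they tend to zero. Hence $L_i(0)<0=\varphi(0)$ for every $i$. For each $j$, it follows that $\varphi=\sup_{i\ge j}L_i$ near the origin, so $\partial\varphi(0)\subseteq\operatorname{cl}\operatorname{conv}\{g_i:i\ge j\}$. Since $a$ and $Ra$ are limits of gradients at points tending to $0$, we obtain $\partial\varphi(0)=\operatorname{conv}\{a,Ra\}$.

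At $\tau=0$ we have $\kappa>\sigma_0>1$, so $a$ has a negative inner product with both $h$ and $(1,1)$. Together with $A^Ta=\Lambda a$, this gives $a^Ts_k>0$ for all $k$ when $\tau$ is small. Hence $z_k:=a^Tx_k<0$. Passing to the coordinates $(a^Tx,u)$ completes the proof. $\square$

*Proof (Theorem 3.2)* Choose $R>R_0$ and $b\in K$ with $Rb\in K$. Since $0\notin K$, there is a vector $v$ with $b^Tv=1$ and $g^Tv>0$ for all $g\in K$. With $\varphi$ from Lemma 3.4 and a large constant $C$, define
$$f(y,u):=\max\Big\{\varphi(b^Ty,u),\ \max_{g\in K}g^Ty,\ \|(y,u)\|-C\Big\}.$$
This function is convex and has bounded sublevel sets. The first two terms are active at the origin, so $\partial f(0)=K\times\{0\}$.

At the points $(z_kv,u_k)$, the first term is positive and the other two are negative. Write $y=zv+y'$ with $b^Ty'=0$. Near each of these points, $f$ equals $\varphi(z,u)$ and does not depend on $y'$. In the coordinates $((z,u),y')$, a block diagonal initial matrix therefore reproduces the planar run. The planar block of $W_k$ tends to zero, so $\|d_k\|^2/q_k\to0$. $\square$

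The additional variable cannot always be omitted. If $n=1$ and the derivatives keep one sign, then (2.1) gives $|g_{k+1}|\le\overline\eta|g_k|$. Hence every limit of a run in one variable is stationary.

## 4 Definable Functions and Sharp Minimizers

A successful run may violate any fixed step size threshold, since an iterate can land very close to a kink. For definable functions, the threshold may be allowed to vanish.

We use the strengthened projection formula of Bianchi, Hachem and Schechtman [1, Theorem 1]. It states that, if $f$ is locally Lipschitz and definable, then $\mathbb R^n$ has a finite partition into definable $C^2$ manifolds, called strata, with the following properties. The restriction of $f$ to each stratum $M$ is $C^2$, with Riemannian gradient $\nabla_Mf$. Moreover, for each $\bar x\in M$ there is a constant $C$ such that
$$\|P_{\bar x}\,g-\nabla_Mf(\bar x)\|\le C\|x-\bar x\| \tag{4.1}$$
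for all $x\notin M$ near $\bar x$ and all $g\in\partial f(x)$. Here $P_{\bar x}$ is the orthogonal projection onto the tangent space of $M$ at $\bar x$.

The estimate (4.1) also holds, with a larger constant, when $x\in M$ is near $\bar x$ and $g=\nabla f(x)$. Indeed, in that case $P_xg=\nabla_Mf(x)$, and both $P_x$ and $\nabla_Mf(x)$ are $C^1$ on $M$. We fix such a partition.

**Theorem 4.1** *Let $f$ be definable, and let an undamped run converge to a point $\bar x$ of the stratum $M$. Put $e_k:=\|x_k-\bar x\|+\|x_{k+1}-\bar x\|$. If $\nabla_Mf(\bar x)\ne0$, then*
$$\alpha_k\le C'e_k^2\quad\text{for infinitely many }k,$$
*where $C'$ depends only on $f$, $\bar x$ and $\overline\eta$.*

*Proof* Let $v:=\nabla_Mf(\bar x)/\|\nabla_Mf(\bar x)\|^2$. By (4.1), there is $C_0>0$ with $|g_k^Tv-1|\le C_0\|x_k-\bar x\|$ for all large $k$. Thus, eventually, $g_k^Tv\ge1/2$ and $|t_k^Tv|\le C_0e_k$.

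Put $C':=4C_0^2/(1-\overline\eta)$, and suppose that $\alpha_k>C'e_k^2$ for all large $k$. Then (2.2) and (2.4) give
$$v^TB_{k+1}v-v^TB_kv\le\frac1{q_k}\left(\frac{C_0^2e_k^2}{(1-\overline\eta)\alpha_k}-\frac14\right)\le0.$$
Hence $\{v^TB_kv\}$ is bounded. By (2.5), $\{q_k\}$ is bounded away from zero, contrary to Lemma 2.3. $\square$

In particular, a run that converges R-linearly to such a point must take exponentially small step sizes infinitely often.

**Corollary 4.2** *Let $f$ be definable. There is a finite set $V\subset\mathbb R$, depending only on $f$, such that every convergent undamped run with $\alpha_k/e_k^2\to\infty$ has $\lim f(x_k)\in V$. If $f$ attains its minimum $f_*$, then there is $\Delta>0$, depending only on $f$, such that every such run with $f(x_0)<f_*+\Delta$ converges to a global minimizer.*

*Proof* For each stratum $M$, the set $\{x\in M:\nabla_Mf(x)=0\}$ is definable. It is therefore a finite union of connected $C^1$ manifolds [8], and $f$ is constant on each of them. Let $V$ be the set of these constants, and apply Theorem 4.1. For the second claim, choose $\Delta$ so that $V\cap(f_*,f_*+\Delta)=\emptyset$. $\square$

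Definability matters here. The maximum of four convex $C^{2,1}$ functions in [16, Theorem 11] has rescaled copies of a failing cycle arbitrarily close to its minimizer.

Our last positive result does not assume that the iterates converge. It uses the property
$$\sup_{g\in\partial f(x)}|f(x)-f(x_*)-g^T(x-x_*)|=o(\|x-x_*\|)\quad\text{as }x\to x_*. \tag{4.2}$$
This holds whenever $f$ is semismooth at $x_*$, and hence for all convex functions [12] and all locally Lipschitz definable functions [2].

**Theorem 4.3** *Suppose that (4.2) holds, and that there are $\beta,\Delta_0>0$ such that $f(x)-f(x_*)\ge\beta\|x-x_*\|$ whenever $f(x)\le f(x_*)+\Delta_0$. Then there is $\Delta>0$, depending only on $f$ and $\rho$, such that every undamped run with $f(x_0)\le f(x_*)+\Delta$ and $\alpha_k\ge\underline\alpha$ for all large $k$ converges to $x_*$.*

*Proof* Choose $\varepsilon\in(0,1)$ with $2\varepsilon<\sqrt\rho\,(1-\varepsilon)$. By the two hypotheses, there is $\Delta\in(0,\Delta_0]$ such that, along any such run, $\phi_k:=g_k^T(x_k-x_*)$ satisfies
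$$|\phi_k-(f(x_k)-f(x_*))|\le\varepsilon\,(f(x_k)-f(x_*)).$$
Suppose that $f(x_k)-f(x_*)$ decreases to a limit $\ell>0$. Then
$$\liminf\phi_k\ge(1-\varepsilon)\ell,\qquad\limsup|\phi_{k+1}-\phi_k|\le2\varepsilon\ell.$$
Let $E_k:=(x_k-x_*)^TB_k(x_k-x_*)$. Since $B_k-g_kg_k^T/q_k$ annihilates $s_k$, (2.4) gives the identity of [16, Lemma 2],
$$E_{k+1}=E_k-\frac{\phi_k^2}{q_k}+\frac{(\phi_{k+1}-\phi_k+\alpha_kq_k)^2}{s_k^Tt_k}.$$
We have $\alpha_kq_k\to0$, and $s_k^Tt_k\ge\rho q_k$ for large $k$. By the choice of $\varepsilon$, the sequence $\{E_k\}$ is eventually nonincreasing. Then (2.5) gives $\phi_k^2\le q_kE_k\to0$, a contradiction. Hence $f(x_k)\to f(x_*)$, and so $x_k\to x_*$. $\square$

## 5 Two Examples for the BFGS-GS Algorithm

Theorem 3.1 of [7] asserts that, with probability one, either $f(x_k)\to-\infty$ or every cluster point of an infinite sequence generated by BFGS-GS is stationary. The last step of its proof invokes an argument from [6], where the matrices $W_k$ are uniformly positive definite. The tests (2.7) do not provide that property. (The later method of Curtis and Li [5] uses Euclidean norms in its test, and the examples below do not concern it.)

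We use the parameters in [7, Table 4.1]. In particular,
$$\underline\eta=10^{-8},\quad\overline\eta=0.9,\quad\underline\alpha=10^{-4},\quad\overline\alpha=1,\quad\mu=0.2,\quad\xi=10^{-4}.$$
The line search bisects $[0,1]$, starting at $1/2$, and drops the curvature condition at the seventh trial. Both examples remain valid for every smaller $\xi>0$, including the values required in [7, (3.1)].

In each example, (2.7) always holds and $q_k\to0$. Hence no gradient is ever sampled, $\epsilon_k\to0$, and the stopping test is eventually met for every tolerance.

### 5.1 A smooth example

**Proposition 5.1** *Let $f(x)=\cos x$, $x_0\in(0,1/2]$, and $W_0=1$, which is the default initialization in [7]. Then BFGS-GS converges to a nonstationary point.*

*Proof* We show by induction that $W_k=5^{-k}$ and that
$$x_0\le x_k\le x_0\prod_{j<k}(1+5^{-j}).$$
The infinite product is less than $3$. Given the claim at $k$, every trial point lies in $(x_k,(1+5^{-k})x_k]\subset(0,3/2)$, where $f$ is decreasing and strictly concave. Each trial therefore satisfies the Armijo condition and violates the curvature condition, and the search returns $\alpha_k=127/128$.

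Both tests in (2.7) hold. Since $s_kt_k<0$, the damped update gives $W_{k+1}=r_k/t_k=\mu W_k$, which completes the induction. Thus $\{x_k\}$ increases to a point of $(0,3/2)$, where $f'\ne0$. $\square$

This example also shows that the curvature condition cannot be removed from Theorem 3.1 for the damped update.

### 5.2 A convex example

**Proposition 5.2** *There are a maximum $f$ of two convex quadratic functions on $\mathbb R^2$, a point $x_0$, and a matrix $W_0\succ0$ for which BFGS-GS converges to a nonstationary point. In every iteration, the first trial step satisfies (2.1) and the damping is inactive.*

*Proof* Let $S:=2+\sqrt{193}$, so that $S^2=4S+189$. Put $\Lambda:=9/16$, $A:=\operatorname{diag}(9/16,3/4)$, and
$$g_0:=(7,16),\quad g_1:=(S,S+9),\quad s_0:=20(S+9,-S),\quad s_1:=21(27-S)(1,-1).$$
Extend these by $g_{k+2}:=\Lambda A^{-1}g_k$ and $s_{k+2}:=As_k$. With $p_k:=-g_k^Ts_k$, we find
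$$p_0=180(S-7),\qquad p_1=189(27-S),\qquad c_0=0,\qquad c_1=5/9,\qquad t_0^Ts_1=0.$$

Define $B_0$ by the first formula below. With $\alpha_0=\alpha_1=1/2$, the update (2.4) gives the other two, and $B_ks_k=-g_k/2$ and $q_k=2p_k$ for $k=0,1$:
$$B_0=\frac{g_0g_0^T}{2p_0}+\frac{g_1g_1^T}{2p_1},\qquad B_1=\frac{t_0t_0^T}{p_0}+\frac{g_1g_1^T}{2p_1},\qquad B_2=\frac{t_0t_0^T}{p_0}+\frac{9\,t_1t_1^T}{4p_1}.$$
Since $p_1/p_0=(5S-27)/40$, the relation $B_2=\Lambda A^{-1}B_0A^{-1}$ is equivalent to
$$\frac{5S-27}{40}\,\big(36\,t_0t_0^T-32\,g_2g_2^T\big)=32\,g_3g_3^T-81\,t_1t_1^T.$$
This holds because both sides equal
$$\begin{bmatrix}938S-13230&798S-12474\\798S-12474&558S-11178\end{bmatrix}.$$
By (2.6), the two steps repeat forever with $\alpha_k=1/2$.

Let $x_k=(z_k,u_k):=-\sum_{j\ge k}s_j$. Then $x_0=(-\tfrac{16}7(747-S),\,4(567-S))$, $u_1=2268-24S>0$, and $x_{k+2}=Ax_k$. Define $f:=\max\{f_0,f_1\}$, where
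$$f_0(z,u):=7z+\frac{8u^2}{u_0},\qquad f_1(z,u):=Sz+\frac{(S+9)u^2}{2u_1}.$$
We have $f_i(Ax)=\Lambda f_i(x)$ and $\nabla f_i(x_i)=g_i$ for $i=0,1$. It remains to check the first two iterations. The relevant quantities, rounded to the nearest integer, are as follows.

| $k$ | $f_0(x_k)$ | $f_1(x_k)$ | $f(x_k)-f(x_{k+1})$ | $\alpha_kq_k$ | $s_k^Tt_k$ | $t_k^TW_kt_k$ | $d_k^Td_k/q_k$ |
|---|---|---|---|---|---|---|---|
| 0 | 5938 | 5501 | 1103 | 1601 | 1601 | 7400 | 436 |
| 1 | 4704 | 4835 | 1495 | 2099 | 933 | 897 | 104 |

Thus only the intended piece is active at $x_k$, conditions (2.1) and (2.7) hold strictly, and $s_k^Tt_k>\mu\,t_k^TW_kt_k$. Replacing $k$ by $k+2$ multiplies each of these quantities except the last by $\Lambda$. The last does not increase, since $\|A\|^2=\Lambda$. Hence BFGS-GS generates $\{x_k\}$. This sequence converges to the origin, where $\partial f(0)=[7,S]\times\{0\}$. $\square$

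## 6 Conclusion

For convergent undamped BFGS runs with Wolfe steps, a step size threshold guarantees that the subdifferential at the limit has radial ratio at least $1+\sqrt{\underline\alpha(1-\overline\eta)}$. When $\underline\alpha<1-\overline\eta<\overline\alpha$, no larger constant is valid, even for convex functions. The guarantee is weaker than stationarity, so the tests of BFGS-GS do not certify a stationary point. Step size conditions do suffice locally, for convergent runs on definable functions and for all runs at sharp semismooth minimizers.

Several questions remain open. We have not decided the case $\operatorname{rad}K=R_0$, and we do not claim that the constant $R_\mu$ for $\mu>0$ or the exponent $2$ in Theorem 4.1 is optimal. We also do not know whether convergence of the iterates can be removed from the hypotheses of Corollary 4.2.
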